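# The Number of Negative Examples Needed to Learn in the Presence of Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Li showed that an algorithm that sees only positive examples may tolerate a far lower rate of malicious errors than one that sees both types. We ask how many negative examples are needed to reach error $\epsilon$ at malicious error rate $\beta$ when positive examples are free. For every representation class we determine this number, to within an absolute constant factor and an additive $O(1/\epsilon)$, in terms of a $k$-fold version of their notion of splittability.

It follows that, up to constant factors, malicious errors have a single effect on sample size: they make positive examples beyond $\epsilon/\beta$ per negative example worthless. We also show that classification noise at rate $\beta$ costs as many negative examples as malicious errors at rate $\epsilon\beta$, up to a further factor of $\log^2(1/\epsilon)$.

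## 1 Introduction

In many learning problems one type of example is plentiful and the other is scarce. Records of a machine running normally can be collected without limit, while records of failures are rare. The plentiful records are seldom checked, so some of them will be wrong. In this paper we study how many of the scarce examples are needed to compensate.

We work in the malicious error model of Valiant [19], as developed by Kearns and Li [13]. There are separate oracles for positive and negative examples, and each call is answered by an adversary with probability $\beta$. Kearns and Li treated the two extremes of our question. For symmetric functions of $n$ variables, for instance, the optimal error rate is $\Theta(\epsilon/n)$ with no negative examples and $\Theta(\epsilon)$ with an unlimited supply. Their algorithm for the second case has optimal sample size, which led them to suggest that general trade-offs between sample size and error rate might be hard to prove.

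We show that there is such a trade-off, for every class, once the two types of example are counted separately. Let $S^-_{MAL}(C,\epsilon,\beta)$ be the number of negative examples needed to learn $C$ at malicious error rate $\beta$. In Section 2 we define a combinatorial quantity $\mathrm{SPL}(C,t,L)$. Roughly, it counts how many $t$-way splits in the sense of [13] the class can perform at once, each within a set of $L$ points. Our main result (Theorem 8) is that for small $\epsilon$ and all $0<\beta\le\epsilon/8$,

$$1+\epsilon\, S^-_{MAL}(C,\epsilon,\beta)=\Theta\big(1+\mathrm{SPL}(C,\,2\epsilon/\beta,\,1/\beta)\big),$$

with constants independent of $C$. All of our bounds are information-theoretic, and the confidence is a fixed constant.

Three conclusions emerge. The first is that *malicious errors act as a cap on the imbalance of the sample*. Up to constant factors, $p$ positive and $q\le p$ negative examples suffice at rate $\beta$ exactly when $\min(p,\epsilon q/\beta)$ positive and $q$ negative examples suffice without errors (Theorem 9, for $q\ge1/\epsilon$). Our algorithm uses the device of [13] of repeating an error-free algorithm until some run sees no error. With the right algorithm to repeat, this device is therefore optimal for every class.

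The second is that *random errors cost about as much as malicious errors that are $1/\epsilon$ times rarer*. In the classification noise model of Angluin and Laird [3], the formula above holds with $\beta$ replaced by $\epsilon\beta$, up to a factor of $\log^2(1/\epsilon)$ (Theorem 10). This gap is not visible in the positive-only rates of [13], which are the same in the two models.

The third is that *the trade-off takes very different shapes*. Monomials and symmetric functions need $\Theta(\beta n/\epsilon^2)$ negative examples once $\beta$ exceeds a constant times $\epsilon/n$. For disjunctions, lowering $\beta$ saves only a factor of $\log(\epsilon/\beta)$. For some classes the number grows faster than $1/\epsilon$ even when $\epsilon/\beta$ is held fixed.

We close this section with the nearest earlier work. Cesa-Bianchi et al. [7] and Blanc [6] study the optimal error and the total sample size under malicious errors, with a single oracle for both types of example. Error-free learning from positive examples is characterized by Natarajan [16] and, for proper algorithms, by Ben-David et al. [5]. Auer and Cesa-Bianchi [4] adapt the closure algorithm to malicious errors. Aghbalou et al. [2] bound the required number of minority examples in terms of VC-type complexity. Closest in spirit is the claw number of Mansouri and Ben-David [14], which gives a lower bound on the number of unlabeled examples needed alongside error-free positive ones. We know of no earlier work that determines the number of negative examples as a function of the error rate.

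Several of our tools are borrowed. The thick sets of Section 2 are the pseudo-cubes of multiclass and list learning [8, 9], and Lemma 2 is due to Hanneke et al. [11] and Pabbaraju [17]. We also use the prefix averaging of Aden-Ali et al. [1], the one-inclusion predictor [12], and filtering as in Schapire [18].

## 2 Definitions

### 2.1 Learning with errors

**Classes and hypotheses.** Let $C$ be a representation class over a countable domain $X$. The target $c\in C$ has positive examples $pos(c)$ and negative examples $neg(c)$, which carry arbitrary distributions $D^+$ and $D^-$. We identify a hypothesis with the set $H\subseteq X$ of points it calls *negative*. Its errors are $e^+(H)=D^+(H)$ and $e^-(H)=D^-(X-H)$, and it is *$\epsilon$-good* if both are less than $\epsilon$. Algorithms may be randomized, may output any hypothesis, and have unbounded computational power.

**Oracles.** Without errors, $POS$ draws from $D^+$ and $NEG$ draws from $D^-$. With *malicious errors at rate $\beta$*, each call is independently, with probability $\beta$, answered by an adversary who knows the target, the distributions and the history. With *classification noise at rate $\eta$*, the oracles draw from $(1-\eta)D^++\eta D^-$ and $(1-\eta)D^-+\eta D^+$ respectively. A call without an error is *honest*.

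**Negative sample size.** $S^-_{MAL}(C,\epsilon,\beta)$ is the least $q$ for which some algorithm, making at most $q$ calls to $NEG$ and any finite number to $POS$, outputs an $\epsilon$-good hypothesis with probability at least $9/10$. This must hold for all targets, distributions and adversaries at rate $\beta$. We define $S^-_{CN}(C,\epsilon,\beta)$ in the same way for classification noise. As in [13], the algorithm then knows only an upper bound $\beta$ on the rate $\eta$.

### 2.2 Multiple splittability

**Thick sets.** For a word $w=(w_1,\dots,w_k)$, let $w_{-i}$ be $w$ without its $i$th letter. In a finite set of words, an *$i$-line* consists of all the words sharing some value of $w_{-i}$ that occurs in the set. Lines with different $i$ are regarded as different. The set is *$t$-thick* if it is nonempty and every line has at least $t$ words. Projecting onto some of the coordinates preserves thickness. So does fixing one letter to a value that occurs and deleting that coordinate.

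**Splittability.** For finite sets $B_1,\dots,B_k\subseteq X$, called *blocks*, let

$$W(B_1,\dots,B_k)=\{w:\text{ some } c\in C \text{ has } neg(c)\cap B_i=\{w_i\}\text{ for all } i\}.$$

We call $C$ *$k$-fold $t$-splittable with width $L$* if $W(B_1,\dots,B_k)$ contains a $t$-thick set for some blocks of size at most $L$. Let $\mathrm{SPL}(C,t,L)$ be the supremum of such $k$, or $0$ if there is none, and write

$$k_C(\epsilon,\beta)=\mathrm{SPL}(C,2\epsilon/\beta,1/\beta).$$

For $k=1$ the definition asks for $t$ points, each of which is the only negative one among them for some concept. Apart from one common positive point, this is positive $t$-splittability as defined in [13]. We write $\mathrm{VCD}(C)$ for the Vapnik-Chervonenkis dimension.

**Lemma 1** *Let $t\ge2$ be an integer and let $V\subseteq W(B_1,\dots,B_k)$ be $t$-thick.*

*(a) After we delete from each $B_i$ the points that are not the $i$th letter of a word of $V$, the blocks are disjoint.*

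*(b) $t^k\le|V|\le|C|$.*

*(c) $C$ is $1$-fold $k(t-1)$-splittable, with some width.*

*Moreover, for every class,*

*(d) $\mathrm{SPL}(C,t,L)\ge\lfloor \mathrm{VCD}(C)/t\rfloor$ whenever $L\ge t$.*

**Proof:** (a) Suppose $u\in B_i\cap B_j$ with $i\ne j$, and take $w\in V$ with $w_i=u$. Then $w_j=u$ as well. Another word $w'$ on the same $i$-line has $w'_j=u$ and $w'_i\neq u$, so its concept makes $u$ both negative and positive.

(b) The last letter takes at least $t$ values, and we apply induction to each. Distinct words need distinct concepts.

(c) Fix $w\in V$. Its lines contain at least $k(t-1)$ other words, each with one new letter. By (a) these letters are distinct, and the concept of each such word is negative on its own new letter and on none of the others.

(d) Cut a shattered set into blocks of size $t$. □

### 2.3 Other definitions and tools

**Conventions.** The constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise, and $\epsilon_0$ is a sufficiently small absolute constant. We use the Chernoff bounds for a binomial variable $Z$ and $0\le a\le1$. If $\mathbf EZ\ge\lambda$ then $\Pr[Z\le(1-a)\lambda]\le e^{-a^2\lambda/2}$. If $\mathbf EZ\le\lambda$ then $\Pr[Z\ge(1+a)\lambda]\le e^{-a^2\lambda/3}$.

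**Bounded label noise.** Section 5 uses the following consequence of the risk bound of Massart and Nédélec [15].

**Fact MN.** Suppose labeled examples are drawn independently from a distribution under which, at every point, the label differs from that of $c\in C$ with probability at most $1/3$. Let $\xi\le1/2$. With probability at least $0.99$, a concept minimizing disagreements with $O((\mathrm{VCD}(C)+1)\ln(1/\xi)/\xi)$ examples differs from $c$ on a set of probability at most $\xi$.

**Lists.** In the absence of thick sets, most letters of a word can be guessed from the others. We include the proof from [11, 17] for completeness.

**Lemma 2** *Let $t\ge2$ and $k\ge1$ be integers. Let $W$ be a finite set of words of length $m$, no projection of which onto $k$ coordinates contains a $t$-thick set. Then there are lists $\Lambda_i(w_{-i})$, each of fewer than $t$ letters, such that every $w\in W$ has $w_i\notin\Lambda_i(w_{-i})$ for fewer than $k$ indices $i$.*

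We take $\Lambda_i$ to be empty on arguments that do not occur in $W$.

**Proof:** We may assume $m\ge k$. Put $\ell=t-1$ and identify the letters with distinct reals. Call a variable *heavy* in a monomial if its exponent is at least $\ell$.

Let $V$ be a projection of $W$ onto $k$ coordinates. We can remove the words of $V$ one at a time so that each, when removed, lies on some $i$-line with at most $\ell$ remaining words. By interpolation, there is a polynomial of degree less than $\ell$ in the $i$th variable that is $1$ on this word and $0$ on all later words. These polynomials span the functions on $V$. Hence on $W$, any monomial with at least $k$ heavy variables is a combination of monomials with fewer heavy variables. So the functions on $W$ have a basis of $|W|$ monomials with at most $k-1$ heavy variables each.

The basis monomials in which variable $i$ is not heavy have degree less than $\ell$ on each $i$-line $e$. There are thus at most $\sum_e\min(|e|,\ell)$ of them. Summing over $i$ gives, with $e$ now ranging over all lines,

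$$\sum_e\min(|e\cap W'|,\ell)\ge(m-k+1)|W'|$$

for $W'=W$. The same argument applies to every $W'\subseteq W$.

This is the cut condition for a flow in which each word sends $m-k+1$ units, at most one to each of its lines, and each line absorbs at most $\ell$. Take an integral flow. On each $i$-line, list the $i$th letters of the words that send it a unit. □

## 3 Absolute limits on learning with few negative examples

Our lower bound holds in both error models. It combines the method of induced distributions [13] with the rare points used by Ehrenfeucht et al. [10].

**Theorem 3** *Let $\epsilon\le1/8$ and $0<\beta\le\epsilon/8$. Suppose an algorithm makes at most $q$ calls to $NEG$ and outputs an $\epsilon$-good hypothesis with probability at least $4/5$, either under malicious errors at rate $\beta$, or under classification noise at every rate up to $\beta/\epsilon$. Then*

$$q\ge\frac{k_C(\epsilon,\beta)-1}{64\epsilon}.$$

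**Proof:** Put $t=2\epsilon/\beta$. Suppose $C$ is $(k+1)$-fold $t$-splittable with width $1/\beta$, where $k\ge1$. By Lemma 1(a) we may take the blocks disjoint. Fix the last letter to a value $u$ that occurs, leaving a $t$-thick set $V\subseteq B_1\times\dots\times B_k$. Let $v$ be another point of $B_{k+1}$, and put $U=B_1\cup\dots\cup B_k$.

Choose $w\in V$ uniformly, and let the target be a concept for the word $(w,u)$. Let $D^+$ give weight $\beta/k$ to each point of $U-\{w_1,\dots,w_k\}$ and the rest to $v$. This is possible because $|U|\le k/\beta$. Let $D^-$ give weight $8\epsilon/k$ to each $w_i$ and the rest to $u$. In each model we arrange that:

1. $POS$ draws from a distribution that does not depend on $w$.
2. With a fixed probability at most $8\epsilon$, $NEG$ returns $w_i$ for a uniform $i$. Otherwise it draws from a distribution that does not depend on $w$.

In the malicious model, the adversary answers $NEG$ by drawing from $D^-$. It answers $POS$ with each $w_i$ with probability $(1-\beta)/k$, and with $v$ otherwise. Every point of $U$ then has induced weight $\beta(1-\beta)/k$.

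For classification noise, choose $\eta$ with $\eta/(1-\eta)=\beta/(8\epsilon)$. Then $POS$ gives every point of $U$ weight $(1-\eta)\beta/k$. The oracle $NEG$ gives weight $8\epsilon(1-\eta)/k$ to each $w_i$, and the smaller weight $\eta\beta/k$ to the other points of $U$. In both models the weights of $u$ and $v$ do not depend on $w$, so (1) and (2) hold.

Fix all randomness other than $w$, including the choices in (2) for $q$ calls. Let $I$ be the set of indices chosen in (2). The output $H$ is then a function of $(w_i)_{i\in I}$. Let $H'=H\cap U$ if this set has at most $k(1+\epsilon/\beta)$ points, and let $H'=\emptyset$ otherwise.

For $i\notin I$, conditioning on $w_{-i}$ determines $H'$ and leaves $w_i$ uniform on at least $t$ points of $B_i$. So $w_i\in H'$ has conditional probability at most $|H'\cap B_i|/t$. Averaging over everything,

$$\mathbf E\,|\{i:w_i\in H'\}|\le\mathbf E|I|+\frac{k(1+\epsilon/\beta)}{t}\le8\epsilon q+\frac{9k}{16}.$$

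If $H$ is $\epsilon$-good, then $H'=H\cap U$, and $H'$ contains more than $7k/8$ of the $w_i$. The left side is therefore at least $7k/10$, which gives $q\ge k/(64\epsilon)$. □

## 4 Tolerating malicious errors with few negative examples

We begin with a variant of Theorem 12 of [13]. All runs share one pool of examples, and we allow exponentially many runs, since only the logarithm of their number enters the sample size.

**Theorem 4** *Let $\epsilon\le1/50$ and $\beta\le\epsilon/8$. Suppose that without errors, algorithm $A$ outputs an $\epsilon/8$-good hypothesis with probability at least $1-\delta$ from $p$ positive and $q$ negative examples. Then at malicious error rate $\beta$, an $\epsilon$-good hypothesis can be found with probability at least $1-\delta-1/20$ from $2p+r$ positive and $2q+r$ negative examples, where*

$$r=O\left(\frac{1+\beta(p+q)}{\epsilon}\right).$$

**Proof:** Draw pools of $2p$ positive and $2q$ negative examples. With probability at least $0.98$ they contain at most $200\beta p\le p/2$ and $200\beta q\le q/2$ errors respectively. A random half of the first pool avoids $f\le p/2$ given positions with probability $\prod_{j<f}\frac{p-j}{2p-j}\ge3^{-f}$, and similarly for the second.

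Run $A$ on $R=\lceil5\cdot3^{200\beta(p+q)}\rceil$ independently chosen pairs of halves. Except with probability $e^{-5}$, some run sees only honest examples. Which run is the first to do so is independent of the values of the honest draws. That run therefore fails to produce an $\epsilon/8$-good hypothesis with probability at most $\delta$.

Now draw $r=\lceil(24/\epsilon)\ln(100R)\rceil$ fresh examples from each oracle. Output any of the $R$ hypotheses that disagrees with at most $\epsilon r/2$ examples of each type.

If a hypothesis has error at least $\epsilon$ on one side, each call on that side is honest and disagrees with it with probability at least $3\epsilon/4$. So it passes with probability at most $e^{-\epsilon r/24}\le1/(100R)$. For an $\epsilon/8$-good hypothesis, each call is erroneous or disagrees with probability at most $\epsilon/4$. So it is rejected with probability at most $2e^{-\epsilon r/12}<0.001$. The failure probabilities sum to less than $\delta+1/20$. □

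Thus each positive example used by $A$ costs about $\beta/\epsilon$ negative examples. To match Theorem 3 we need a subroutine $A$ that uses only $O(k/\beta)$ positive and $O(k/\epsilon)$ negative examples, where $k=k_C(\epsilon,\beta)+1$. The next three lemmas construct it.

Say that an algorithm has *type $(p,q,a,b)$* if, from at most $p$ positive and $q$ negative error-free examples, it achieves $\mathbf Ee^+\le a$ and $\mathbf Ee^-\le b$ for all targets and distributions.

**Lemma 5** *Let $2\le t\le L$ and $k>\mathrm{SPL}(C,t,L)$ be integers. For every integer $1\le m\le24kt$ there is an algorithm of type $(4kL,\ m,\ 12312\,t/L,\ 24k/m)$.*

**Proof:** Put $\kappa=24k$, $M=\kappa t$ and $N=2kL$. We use Lemma 2 twice: first to recover a constant fraction of any $\kappa$ negative points, and then to recover all but $\kappa$ out of $m$.

*Step 1: a rule for $\kappa$ negative points.* For each tuple $\mathbf B=(B_1,\dots,B_\kappa)$ of blocks, apply Lemma 2 to $W((B_i)_{i\in I})$, where $I=\{i:|B_i|\le L\}$. Its hypothesis holds because $k>\mathrm{SPL}(C,t,L)$. Fix the resulting lists $\Lambda_i(\mathbf B,x_{-i})$, taking them empty for $i\notin I$.

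Draw positive examples $y_1,\dots,y_N$, and give each $y_s$ an independent uniform tag $i_s\in\{1,\dots,\kappa\}$. Let $Y_i^s$ be the set of points among $y_1,\dots,y_s$ with tag $i$. For $x\in X^\kappa$, let $H_i^s(x_{-i})$ be the set of $z\notin Y^s_i$ such that

$$z\in\Lambda_i(\mathbf B,x_{-i}),\qquad\text{where } B_i=Y_i^s\cup\{z\}\text{ and } B_j=Y_j^s\cup\{x_j\}\text{ for } j\ne i.$$

From now on $s$ ranges over $N/2\le s<N$. Let $G_i(x_{-i})$ be the set of points that lie in $H_i^s(x_{-i})$ for at least half of these $s$.

Suppose all letters of $x$ are negative. For fixed $s$, taking $z=x_i$ gives the same $\mathbf B$ for every $i$, and the target witnesses $x\in W(\mathbf B)$. At most $N/L=2k$ blocks have more than $L$ points. So $x_i\notin H_i^s(x_{-i})$ for at most $3k$ indices. Averaging over $s$,

$$x_i\in G_i(x_{-i})\text{ for all but at most } 6k=\kappa/4\text{ indices } i.\tag{1}$$

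*Step 2: the rule accepts few positive points.* Fix $x$. Let $Z_s$ be the indicator of $y_{s+1}\in H^s_i(x_{-i})$ for $i=i_{s+1}$. Given the first $s$ tagged examples, its mean is

$$p_s=\frac1\kappa\sum_iD^+(H_i^s(x_{-i})).$$

The conditional mean of $e^{-Z_s}$ is at most $e^{-p_s/2}$, so $\mathbf E\exp\sum_s(p_s/2-Z_s)\le1$.

Following [1], we now reverse time. Condition on the multiset of the first $s+1$ tagged examples and on the sequence of later ones. This determines $Z_{s'}$ for all $s'>s$. If $Z_s=1$ and $i_{s+1}=i$, then $(y_{s+1},i)$ occurs only once in the multiset. Moreover, $y_{s+1}$ lies in the list for the blocks $B_i=Y_i^{s+1}$ and $B_j=Y_j^{s+1}\cup\{x_j\}$, and this list is determined by the multiset and $i$. So at most $\kappa t=M$ of the $s+1$ tagged examples give $Z_s=1$ when placed last, and the conditional probability of $Z_s=1$ is at most $2M/N$. Hence

$$\mathbf E\exp\sum_sZ_s\le\big(1+2(e-1)M/N\big)^{N/2}\le e^{2M}.$$

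By the Cauchy-Schwarz inequality, $\mathbf E\exp\sum_sp_s/4\le e^M$. Thus $\sum_sp_s\le16M$ except with probability $e^{-3M}$. In that case the average of $D^+(G_i(x_{-i}))$ over $i$ is at most $64M/N$, and at most $\kappa/4$ indices have $D^+(G_i(x_{-i}))>256M/N$.

Draw $N$ more positive examples, forming a set $Q$. For each of the other indices, $|G_i(x_{-i})\cap Q|>512M$ has probability at most $e^{-256M/3}$. Combining this with (1), for any fixed $x$ with negative letters, except with probability $2e^{-3M}$,

$$\text{at least }\kappa/2\text{ indices have } x_i\in G_i(x_{-i})\text{ and } |G_i(x_{-i})\cap Q|\le512M.\tag{2}$$

*Step 3: the hypothesis.* For a finite $U\subseteq X$, call $x\in U^\kappa$ *$U$-regular* if at least $\kappa/2$ indices $i$ satisfy both $x_i\in G_i(x_{-i})$ and $|G_i(x_{-i})\cap U|\le513M$.

Let $V$ be a $\tau$-thick set of $U$-regular words, and count the pairs $(x,i)$ satisfying these two conditions. There are at least $\kappa|V|/2$ of them. Each line accounts for at most $513M$, and there are at most $\kappa|V|/\tau$ lines. So $\tau\le1026M$.

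Let $V_U$ be the set of words in $U^m$ all of whose subsequences of length $\kappa$ are $U$-regular. By Lemma 2 there are lists $\Gamma_j(U,w_{-j})$ of at most $1026M$ points that miss fewer than $\kappa$ letters of each $w\in V_U$. We choose them as a function of $U$ and the tagged examples alone.

The algorithm picks $J\in\{1,\dots,m\}$ uniformly and draws negative examples $w_j$ for $j\ne J$. It outputs

$$H=\{z\notin Q:\ z\in\Gamma_J(U_z,w_{-J})\},\qquad U_z=Q\cup\{w_j:j\neq J\}\cup\{z\}.$$

Let $z$ be drawn from $D^-$, and put $w_J=z$. Then $w$ consists of $m$ independent negative examples, and it is independent of $J$ and of the positive examples. Also $U_z=Q\cup\{w_1,\dots,w_m\}$. Since $m\le M$, a union bound over subsequences in (2) gives $w\in V_{U_z}$ except with probability $2^{M+1}e^{-3M}\le1/m$. As $J$ is uniform, $\mathbf Ee^-\le(\kappa-1)/m+1/m=24k/m$.

Let $z$ instead be drawn from $D^+$. It is exchangeable with the $N$ draws forming $Q$, and permuting these $N+1$ draws does not change the list $\Gamma_J(U_z,w_{-J})$. For $z$ to be in $H$, it must lie in this list and occur only once among the draws. So $\mathbf Ee^+\le1026M/N=12312\,t/L$. □

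**Lemma 6** *Given algorithms $A_1,A_2$ of types $(p_1,q_1,a_1,b_1)$ and $(p_2,q_2,a_2,b_2)$, and an integer $g\ge1$, there are algorithms of types*

$$\big(p_1+p_2,\ q_1+gq_2,\ a_1+a_2,\ (b_1+1/g)\,b_2\big)\quad\text{and}\quad\big(p_1+gp_2,\ q_1+q_2,\ (a_1+1/g)\,a_2,\ b_1+b_2\big).$$

**Proof:** Run $A_1$ to get $H_1$, and put $E=X-H_1$ and $\gamma=D^-(E)$. Then run $A_2$ to get $H_2$. Answer each of its calls to $NEG$ by drawing $g$ negative examples and returning the first one in $E$, or the last one if none is in $E$. The resulting distribution $D'$ satisfies, for $Z\subseteq E$,

$$D'(Z)=D^-(Z)\sum_{j=0}^{g-1}(1-\gamma)^j\ge\frac{D^-(Z)}{\gamma+1/g},$$

because $(1-\gamma)^g\le1/(1+g\gamma)$. Hence $e^-(H_1\cup H_2)\le(\gamma+1/g)D'(X-H_2)$. Output $H_1\cup H_2$ and take expectations, first over the run of $A_2$ and then over that of $A_1$. The second type is symmetric, with output $H_1\cap H_2$. □

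**Lemma 7** *There is an absolute constant $K$ with the following property. Let $\epsilon\le1/8$, $0<\beta\le\epsilon/8$ and $k=k_C(\epsilon,\beta)+1<\infty$. For all integers $g,m\ge1$ there is an algorithm of type*

$$\big(10gk/\beta,\ \ 6m,\ \ K\epsilon(K\epsilon+1/g),\ \ 50k/m\big).$$

*In particular, if $\epsilon\le\epsilon_0$, then $O(k/\beta)$ positive and $O(k/\epsilon)$ negative error-free examples yield an $\epsilon/64$-good hypothesis with probability at least $19/20$.*

**Proof:** Put $t=\lceil2\epsilon/\beta\rceil$ and $L=\lfloor1/\beta\rfloor$, so that $t/L\le3\epsilon$. By Lemma 1(d), $d=\mathrm{VCD}(C)<kt$.

We first obtain, for every $m$, an algorithm of type

$$(5kL,\ 3m,\ 12313\,t/L,\ 25k/m).\tag{3}$$

For $m\le24kt$ this follows from Lemma 5.

For larger $m$ we use the one-inclusion predictor [12], which is the case of Lemma 2 with binary letters and lists of size at most one. On any finite set of points, it mispredicts at most $d$ of the labels when each is predicted from all the others. A test point is exchangeable with the examples of its own type, so this predictor has type $(kL,m,t/L,kt/m)$. Take it as $A_1$. Take as $A_2$ the algorithm of Lemma 5 with $24kt$ negative examples, which has $\mathbf Ee^-\le1/t$. The first part of Lemma 6, with batches of size $\lceil m/(24kt)\rceil$, gives (3).

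Now apply the second part of Lemma 6 to two copies of (3), and set $K=3\cdot12313$. For the last claim, let $g$ be a large constant, let $m$ be a large constant times $k/\epsilon$, and use Markov's inequality. □

We can now prove the main result.

**Theorem 8** *For every class $C$, every $\epsilon\le\epsilon_0$ and every $0<\beta\le\epsilon/8$,*

$$\frac{k_C(\epsilon,\beta)-1}{64\epsilon}\ \le\ S^-_{MAL}(C,\epsilon,\beta)\ =\ O\left(\frac{k_C(\epsilon,\beta)+1}{\epsilon}\right).$$

*The upper bound is attained with $O((k_C(\epsilon,\beta)+1)/\beta)$ positive examples.*

**Proof:** The lower bound is Theorem 3. For the upper bound, apply Theorem 4 to the last algorithm of Lemma 7. There $\beta(p+q)=O(k)$, so $r=O(k/\epsilon)$. □

The restriction $\beta\le\epsilon/8$ gives up only a constant factor, since no class that is distinct in the sense of [13] can be learned at rate $\epsilon/(1+\epsilon)$.

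The result has a form that mentions no dimension. For fixed $C$ and $\epsilon$, say that $(p,q)$ *suffices at rate $\beta$* if at most $p$ positive and $q$ negative examples, with malicious errors at rate $\beta$, yield an $\epsilon$-good hypothesis with probability at least $9/10$.

**Theorem 9** *Let $\epsilon\le\epsilon_0/8$, $0<\beta\le\epsilon/8$ and $p\ge q\ge1/\epsilon$. Put $p'=\min(p,\ \epsilon q/\beta)$.*

*(a) If $(p,q)$ suffices at rate $\beta$, then $(O(p'),O(q))$ suffices at rate $0$.*

*(b) If $(p',q)$ suffices at rate $0$, then $(O(p'),O(q))$ suffices at rate $\beta$.*

**Proof:** (a) If $p'=p$ this is immediate, since the adversary may imitate the honest oracles. Otherwise Theorem 3 gives $k_C(\epsilon,\beta)+1=O(\epsilon q)$, and we apply Lemma 7.

(b) Put $\beta'=\epsilon q/p'$, so that $\beta\le\beta'\le\epsilon$. By Theorem 4, $O(q)$ negative examples yield an $8\epsilon$-good hypothesis at rate $\beta'$ with probability at least $0.85$. By Theorem 3, $k_C(8\epsilon,\beta')+1=O(\epsilon q)$. By Lemma 7, an $\epsilon/8$-good hypothesis can then be found with probability $19/20$ from $O(\epsilon q/\beta')=O(p')$ positive and $O(q)$ negative error-free examples. Apply Theorem 4 again, now at rate $\beta$, where $r=O(q)$. □

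Complementing the concepts gives the corresponding statement for $q\ge p$. So up to constant factors, malicious errors cost nothing until one type of example outnumbers the other by $\epsilon/\beta$. Beyond that point, further examples of that type do not help.

## 5 Tolerating classification noise with few negative examples

A malicious adversary can spend all of its errors on the part of $neg(c)$ that is hardest to find. Under classification noise, a part of weight $\gamma$ contaminates $POS$ only at rate $\beta\gamma$. The algorithm below exploits this by finding $neg(c)$ in stages, so that the positive examples in the unexplored region become steadily cleaner.

**Theorem 10** *For every class $C$, every $\epsilon\le\epsilon_0$ and every $0<\beta\le1/8$,*

$$\frac{k_C(\epsilon,\epsilon\beta)-1}{64\epsilon}\ \le\ S^-_{CN}(C,\epsilon,\beta)\ =\ O\left(\frac{k_C(\epsilon,\epsilon\beta)+1}{\epsilon}\,\ln^2\frac1\epsilon\right).$$

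**Proof:** The lower bound is Theorem 3. For the upper bound, put

$$k=k_C(\epsilon,\epsilon\beta)+1,\qquad T=\lceil8\ln(1/\epsilon)\rceil+1,\qquad\alpha=\frac{\epsilon}{40T}.$$

Let $\eta\le\beta$ be the noise rate, and let $\mu$ and $\nu$ be the distributions of the noisy oracles $POS$ and $NEG$.

Apply Lemma 7 with $\epsilon\beta$ in place of $\beta$, with $g=\lceil320KT\rceil$ and with $m=400k$. For $\epsilon\le\epsilon_0$ the expected errors are at most $\alpha/4$ and $1/8$. We obtain an algorithm $A$ that uses $p=O(Tk/(\epsilon\beta))$ positive and $q=2400k$ negative error-free examples. With probability at least $1/2$ it achieves both $e^+\le\alpha$ and $e^-\le1/2$.

*The initial hypothesis.* Form labeled examples by calling $NEG$ with probability $3\beta$ and $POS$ otherwise, labeling each by the oracle called. A negative point $x$ appears with the correct label with probability at least $2\beta D^-(x)$, and with the wrong label with probability at most $\beta D^-(x)$. For a positive point these probabilities are at least $D^+(x)/2$ and at most $3D^+(x)/64$.

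So Fact MN applies. With $\xi=\epsilon/40$ it gives, with probability $0.99$, a hypothesis $H$ with

$$e^+(H)\le\epsilon/20,\qquad e^-(H)\le\gamma_0=\min\big(1,\ \epsilon/(40\beta)\big).$$

By Lemma 1(d), $\mathrm{VCD}(C)+1\le k\lceil2/\beta\rceil$. The expected number of calls to $NEG$ is therefore $O(kT/\epsilon)$. We abort if $100$ times this bound is exceeded.

*The stages.* We run one stage for each $\gamma=(7/8)^j\gamma_0$, $j=0,1,\dots$, with $\gamma\ge\epsilon$. There are at most $T$ stages. Each begins with a hypothesis $H$ satisfying $e^-(H)\le\gamma$ and $e^+(H)\le\epsilon/2$. Put $E=X-H$.

**Step 1.** Draw a pool of $\lceil16qT/\gamma\rceil$ examples from $NEG$.

**Step 2.** For every set of $q$ positions in the pool, run $A$ on these negative examples $\lceil e^{6\beta\gamma p}\rceil$ times. Each run gets $p$ fresh examples from $\mu$ conditioned on $E$. The outputs, intersected with $E$, are the *candidates*. Their number $R$ satisfies $\ln R=O(kT+\beta\gamma p)$.

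**Step 3.** Using $POS$, estimate $\mu(Z)$ for every candidate $Z$ to within $\alpha$, with total failure probability $e^{-T}$. Keep the candidates whose estimate is at most $2\alpha+\beta\gamma$.

**Step 4.** Draw $O((\ln R+T)/\gamma)$ fresh examples from $NEG$. Add to $H$ the kept candidate containing the most of them, if any candidate was kept.

*The positive error.* Every kept $Z$ has $\mu(Z)\le3\alpha+\beta\gamma$, and hence

$$D^+(Z)\le4\alpha+\tfrac87\beta\gamma\le\gamma/4.\tag{4}$$

Summing over the stages, $e^+(H)$ never exceeds $\epsilon/20+4\alpha T+10\beta\gamma_0\le\epsilon/2$.

*The negative error.* We claim that the stage ends with $e^-(H)\le7\gamma/8$, except with probability $4e^{-T}$. We may assume $D^-(E)>7\gamma/8$.

Each call in Step 1 is honest and lands in $E$ with probability at least $\gamma/2$. So except with probability $e^{-T}$, the pool contains $4T$ disjoint groups of $q$ such examples. Given their positions, these are independent draws from $D^-$ conditioned on $E$.

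Since $D^+(E)\ge1/2$, a draw from $\mu$ conditioned on $E$ is erroneous with probability at most $3\beta\gamma\le3/8$. Thus all $p$ positive examples of a run are honest with probability at least $e^{-6\beta\gamma p}$. Each group has such a run with probability at least $1/2$. Its first such run meets the guarantee of $A$, for the distributions conditioned on $E$, with probability at least $1/2$. The groups are independent, so except with probability $(3/4)^{4T}\le e^{-T}$ some candidate $Z^*$ has

$$D^+(Z^*)\le\alpha\qquad\text{and}\qquad D^-(Z^*)\ge D^-(E)/2.$$

Then $\mu(Z^*)\le\alpha+\beta\gamma$, so $Z^*$ is kept, and $\nu(Z^*)\ge3\gamma/8$.

By (4), every kept $Z$ has $\nu(Z)\le D^-(Z)+\gamma/32\le2\gamma$. By the Chernoff bounds, Step 4 estimates all these values of $\nu$ to within $\gamma/32$, except with probability $e^{-T}$. The chosen candidate then has $D^-(Z)\ge3\gamma/8-3\gamma/32>\gamma/8$. This proves the claim.

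The final hypothesis is thus $\epsilon$-good except with probability $0.02+4Te^{-T}<0.05$. This leaves room to cut off the rejection sampling in Step 2 after a large finite number of calls. The number of calls to $NEG$ is

$$O\Big(\frac{kT}{\epsilon}+\sum_\gamma\frac{kT+\beta\gamma p}{\gamma}\Big)=O\Big(\frac{kT}\epsilon+T\beta p\Big)=O\Big(\frac{kT^2}{\epsilon}\Big).\qquad\square$$

By Theorems 8 and 10, the ratio of $1+\epsilon S^-_{CN}(C,\epsilon,\beta)$ to $1+\epsilon S^-_{MAL}(C,\epsilon,\epsilon\beta)$ lies between $\Omega(1)$ and $O(\log^2(1/\epsilon))$ whenever either is finite. We do not know the best power of the logarithm.

## 6 The trade-off for some representation classes

The classes in the next result are over $\{0,1\}^n$. As in [13], $M_n$ is the class of monomials, $M_n^s$ the monomials with at most $s$ literals, $\mathrm{SF}_n$ the symmetric functions, $j\mathrm{CNF}_n$ the conjunctions of clauses with at most $j$ literals, and $1\mathrm{DNF}_n$ the disjunctions of literals.

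**Corollary 11** *Let $\epsilon\le\epsilon_0$ and $r=\epsilon/\beta\ge8$. Then $1+k_C(\epsilon,\beta)$ and $1+\epsilon S^-_{MAL}(C,\epsilon,\beta)$ have the order shown in Figure 1.*

| Class $C$ | Order of $1+\epsilon S^-_{MAL}(C,\epsilon,\beta)$ |
|---|---|
| $M_n$ and $\mathrm{SF}_n$ | $1+n/r$ |
| $j\mathrm{CNF}_n$ (constants depend on $j$) | $1+n^j/r$ |
| $1\mathrm{DNF}_n$ | $1+n/\log r$ |
| $M_n^s$ with $r\le n/s$ | $s\log(n/s)/\log r$ |
| $M_n^s$ with $r\ge n/s$ | $1+n/r$ |

*Figure 1: Negative examples needed at malicious error rate $\beta$, with $r=\epsilon/\beta$. For classification noise the same entries hold with $r=1/\beta$, up to a factor of $O(\log^2(1/\epsilon))$.*

**Proof:** By Theorem 8 it is enough to estimate $k=k_C(\epsilon,\beta)$. Put $t=\lceil2r\rceil$.

If $j\mathrm{CNF}_n$ is $1$-fold $t'$-splittable, then each of the $t'$ points falsifies a clause that the others satisfy, so $t'=O(n^j)$. The vectors with exactly $j$ zeros are shattered. Parts (c) and (d) of Lemma 1 now give $1+k=\Theta(1+n^j/t)$, and the case $j=1$ is $M_n$. The same argument applies to $\mathrm{SF}_n$, where $t'\le n+1=\mathrm{VCD}(\mathrm{SF}_n)$.

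For disjunctions, Lemma 1(b) gives $t^k\le3^n+1$. Conversely, divide the variables into groups of size $2\lceil\log_2t\rceil$. Let $B_i$ be an antichain of $t$ vectors supported on group $i$. For any $w\in\prod_iB_i$, the disjunction of the variables that vanish on all the $w_i$ is negative, within $B_i$, only at $w_i$. So $k\ge\lfloor n/(2\lceil\log_2t\rceil)\rfloor$.

For $M_n^s$, Lemma 1(b) gives $t^k\le(2en/s)^s$, and $k=O(n/t)$ as for $M_n$. Conversely, suppose $g\le s$ and $gt^h\le n$. Name $gt^h$ of the variables $x_{a,z}$, where $1\le a\le g$ and $z\in\{1,\dots,t\}^h$. For each $a\le g$ and $i\le h$, form a block of $t$ points whose $b$th point is zero exactly on the variables $x_{a,z}$ with $z_i=b$. The monomial $\bigwedge_ax_{a,z^{(a)}}$ is negative on that point exactly when $z_i^{(a)}=b$. Hence $k\ge gh$.

If $t\le n/s$, take $g=s$ and $h=\lfloor\log_t(n/s)\rfloor$. Otherwise take $g=\lfloor n/t\rfloor$ and $h=1$. In the range $r\le n/s<t$, both entries for $M_n^s$ are $\Theta(s)$. □

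The algorithm for monomials in Corollary 13 of [13] tolerates rate $\Omega((\epsilon/n)\log(n/\epsilon))$. It uses negative examples only for testing, and it needs $O(\epsilon^{-1}\log(n/\epsilon))$ of them. By Corollary 11, no algorithm with that many negative examples tolerates a rate of higher order, whatever its running time.

Every entry of Figure 1 depends on $\epsilon$ and $\beta$ only through their ratio, and every thick set used above is a Cartesian product. Our last theorem shows that neither simplification is possible in general.

**Theorem 12** *For every integer $a\ge1$ there are a finite class $C$ and an integer $t$ such that*

$$j\le\mathrm{SPL}(C,t,2^jt)\le2j+1\qquad\text{for all integers } 1\le j\le a.$$

*Hence, with the fixed ratio $r=t/2$, every $\epsilon=2^{-j-1}\le\epsilon_0$ with $j\le a$ satisfies*

$$S^-_{MAL}(C,\epsilon,\epsilon/r)=\Theta\Big(\frac1\epsilon\log\frac1\epsilon\Big).$$

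**Proof:** Put $D=20a^2$, $t=2^{D-a}$ and $X=\{1,\dots,a\}\times\mathbb F_2^D$. For each sequence $u_1,\dots,u_a$ with $\langle u_i,u_{i'}\rangle=0$ for all $i\ne i'$, let $C$ contain the concept whose negative examples are the points $(i,u_i)$. Write $L=2^jt$.

For the lower bound, let $B_i=\{i\}\times F$ for $i\le j$, where $F$ is a subspace of size $L$. Every pairwise orthogonal $j$-tuple extends by zero vectors to a concept. Each line of $W(B_1,\dots,B_j)$ is therefore cut out of $F$ by at most $j-1$ homogeneous linear equations, and has at least $t$ words.

For the upper bound, suppose that $k=2j+2$ disjoint blocks of size at most $L$ carry a $t$-thick set. By Lemma 1(b), at least $t^k$ words of $\prod_iB_i$ have pairwise orthogonal vector parts. We count such words by expanding

$$2^{-\binom k2}\prod_{i<i'}\big(1+(-1)^{\langle u_i,u_{i'}\rangle}\big)$$

and summing over $\prod_iB_i$.

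In each term other than the constant one, choose a pair $i<i'$ that appears and fix the other $k-2$ letters. What remains has the form $\sum_{u,u'}f(u)g(u')(-1)^{\langle u,u'\rangle}$. Here $\|f\|_2^2,\|g\|_2^2\le aL$, because a vector occurs at most $a$ times in a block. The Hadamard matrix has norm $2^{D/2}$, so this sum is at most $2^{D/2}aL$. The count is therefore at most

$$2^{-\binom k2}L^k+a2^{D/2}L^{k-1}=t^k\big(2^{-j-1}+a2^{a+j(2j+1)-D/2}\big)<t^k,$$

a contradiction. The last claim follows from Theorem 8, since $\beta=\epsilon/r$ gives $2\epsilon/\beta=t$ and $1/\beta=2^jt$. □

A $t$-thick Cartesian product can be trimmed to width $t$, so in this class it has at most three factors. The growth in Theorem 12 thus comes from thick sets that are not products.
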